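# Worst-Case Journey Planning without Waiting: From P to NEXP in Four Time Periods

Claude

*Autonomous unpublished manuscript*

## Abstract

Travel times in a transport network are uncertain, and their distributions change during the day. Botea et al. (2019) showed that two time periods suffice to make the worst-case travel time of a given path NP-hard to compute. Their result does not say how hard it is to find a good plan, or whether approximation helps.

This paper answers both questions for every number of periods. In our model, distributions have finite integer supports written in binary, each traversal takes a new draw from the period in which it starts, the traveler cannot wait, and no cycle takes zero time. For sequential plans, which may revisit locations, approximating the optimal worst-case travel time is in P with one period, NP-complete with two, PSPACE-complete with three, and NEXP-complete with four or more. The exact problem is PSPACE-complete with two periods and NEXP-complete with three. Contingent planning is EXP-complete from two periods on, even approximately. Evaluating a given path has a fully polynomial approximation scheme with two periods, and no constant-factor approximation with three unless P = NP.

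## 1. Introduction

A traveler with an appointment to keep needs a guarantee on the arrival time. A journey planner can provide one by minimizing the worst-case travel time. When the distributions of the travel times never change, this is a shortest path computation with every edge set to its largest value. When they do change, for instance at the end of the rush hour, a quick start can lead to a late arrival, and the largest values need not form the worst scenario.

Botea, Kishimoto, Nikolova, Braghin, Berlingerio, and Daly (2019) identified this effect as a source of hardness. Their Theorem 8 shows that, with two time periods and no waiting, computing the worst-case travel time along a given path is NP-hard. Their Corollary 3 derives that checking the optimality of a plan is NP-hard. The reduction is from subset sum, which is easy to approximate, and no matching upper bounds are given.

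This paper determines the complexity of the problem, exact and approximate, for every number of periods. We consider finite integer supports written in binary, a new independent draw at each traversal, no waiting, and no cycles of zero duration. There are three main findings.

First, for a given path, the hardness found by Botea et al. disappears under approximation when there are two periods. With three periods it persists for every approximation ratio.

Second, planning is far harder than NP-hardness suggests. Finding the best sequential plan, a walk fixed before departure, is PSPACE-complete with two periods and NEXP-complete with three. Finding the best contingent plan is EXP-complete with two. The last two problems therefore have no polynomial-time algorithm, whether or not P = NP. These bounds use plans that revisit locations. For simple paths the problem is $\Sigma_2^p$-complete.

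Third, each of the first four periods has its own effect. Approximate sequential planning is in P, NP-complete, PSPACE-complete and NEXP-complete with one, two, three and four periods respectively. The reason is that the clock acts as a memory. Within one period it records how often each edge has been used. After a change of period it can also retain a copy of these counts from an earlier moment, so that one scenario can compare two distant parts of a plan.

In our model the entry time of an edge determines its distribution. The proof of Botea et al. treats differently the edge that is in progress when the period changes. Our exact two-period lower bounds hold under their rule too.

Section 2 illustrates the types of plans, and Section 3 reviews related work. The problems are defined in Section 4, and the classification is stated in Section 5. Section 6 proves the lower bounds. Sections 7 and 8 prove the nontrivial upper bounds. Section 9 covers optimality checking, expected travel times and the rule of Botea et al. A summary ends the paper.

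## 2. Paths, Sequential Plans and Contingent Plans

Consider a journey from $S$ to $T$ through $A$ that starts at time 0. The leg from $S$ to $A$ takes 8 or 12 minutes. The leg from $A$ to $T$ takes 20 minutes if it starts before time 10, and 5 minutes otherwise. There is also a 3-minute loop at $A$. Table 1 compares three plans.

| Plan | Arrival if the first leg takes 8 | Arrival if it takes 12 | Worst case |
|---|---|---|---|
| Path $S\to A\to T$ | 28 | 17 | 28 |
| Sequential plan $S\to A\to A\to T$ | 16 | 20 | 20 |
| Contingent plan: loop only if early | 16 | 17 | 17 |

Table 1: Three plans in the example.

The worst scenario for the path is the one with the faster first leg. Evaluating a plan thus requires tracking a set of possible times, and not only the latest one. The example also shows that revisiting a location can help, and that reacting to the clock can help further. We therefore treat the three types of plans separately.

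## 3. Related Work

We first discuss routing, and then the techniques that we borrow.

### 3.1 Routing under Uncertainty

The closest work is that of Botea et al. (2019). The distinction between fixed routes and adaptive rules under random, time-dependent travel times goes back to Hall (1986). Miller-Hooks and Mahmassani (2000) compute fixed routes of least expected time. Optimal adaptive rules can be found in the time-expanded network (Pretolani, 2000), whereas finding an optimal fixed route is NP-hard (see Nielsen, Andersen, & Pretolani, 2014). With times in binary, the time-expanded network has exponential size.

Deterministic time-dependent routing is tractable when a later departure never gives an earlier arrival, or when waiting is unrestricted (Orda & Rom, 1990). Otherwise it is NP-hard (see Zeitz, 2023). The NP-hardness part of our Theorem 5 is a version of this known fact.

PSPACE-hardness is known for adaptive routing in several other models. These include the Canadian traveler problem (Fried, Shimony, Benbassat, & Wenner, 2013), timetables with online delays (Depian, Kern, Röder, Terziadis, & Wallinger, 2023), and roadmaps with uncertain safe intervals (Kemisetti, Shperberg, & Sung, 2026). Füchsle, Molter, Niedermeier, and Renken (2022) study fixed routes that tolerate a bounded number of delays. We are not aware of an earlier classification by the number of periods, or of earlier PSPACE or NEXP lower bounds for fixed routes in our model.

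### 3.2 Proof Techniques

Packing equations into the digits of one number is the classical device behind the hardness of subset sum (Karp, 1972). Verifying an exponentially large object by inspecting two of its positions is familiar from decentralized planning (Bernstein, Givan, Immerman, & Zilberstein, 2002).

Our lower bound for contingent plans adapts the countdown games of Jurdziński, Laroussinie, and Sproston (2008). Haase and Kiefer (2015) use these games for cost problems in Markov decision processes. Arul and Reichert (2013) show how to store their control state in the counter, an idea that we also use.

The invariant in Section 7 is the notion of approximation that Bringmann and Nakos (2021) use for subset sum, following Kellerer, Mansini, Pferschy, and Speranza (2003). Section 8 uses the separation of large and small items of Ibarra and Kim (1975). It also describes long walks by edge counts, as is done for one-counter automata (Haase, Kreutzer, Ouaknine, & Worrell, 2009).

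## 4. Defining the Problems

**Definition 1.** A *$K$-period network* consists of a directed multigraph $G=(V,E)$, an origin $S$, a destination $T\ne S$ without outgoing edges, and integer *breakpoints* $0=t_0<t_1<\dots<t_{K-1}$. Period $j$ is the interval $[t_{j-1},t_j)$, where $t_K=\infty$. In period $j$, the travel time distribution of an edge $e$ has as its support a finite nonempty set $D_j(e)$ of nonnegative integers.

Supports are listed explicitly, and all numbers are in binary. We write $D(e,\tau)=D_j(e)$ when $\tau$ lies in period $j$. The probabilities themselves matter only in Corollary 3.

**Assumption 1.** *The traveler leaves $S$ at time 0 and never waits. Each traversal takes a new, independent draw from the distribution of the period in which the edge is entered.*

**Assumption 2.** *For each $j$, the edges $e$ with $0\in D_j(e)$ contain no cycle.*

A *sequential plan* is a walk $\pi=e_1\dots e_n$ from $S$ to $T$. A *run* of $\pi$ is a sequence of clock values $0=\tau_0,\tau_1,\dots,\tau_n$ with $\tau_i-\tau_{i-1}\in D(e_i,\tau_{i-1})$. For a set $X$ of times, let
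$$X\oplus e=\{\tau+d:\tau\in X,\ d\in D(e,\tau)\}.$$
The set $R_i$ of possible values of $\tau_i$ satisfies $R_0=\{0\}$ and $R_i=R_{i-1}\oplus e_i$. The *worst-case travel time* is $W(\pi)=\max R_n$.

A *contingent plan* chooses each edge as a function of the edges and travel times seen so far. Its worst-case travel time $W$ is the supremum of its arrival times. It is infinite if some run does not reach $T$.

**Definition 2.** Given a network and a positive integer $B$:

- EVAL asks whether a given path has $W\le B$;
- PATH asks whether some simple path from $S$ to $T$ has $W\le B$;
- SEQ asks whether some sequential plan has $W\le B$;
- CONT asks whether some contingent plan has $W\le B$.

For a ratio $\rho>1$, the *approximate* version of each problem is to distinguish a value at most $B$ from a value greater than $\rho B$.

An approximate version belongs to a complexity class if some language in that class separates the two cases. EXP and NEXP denote deterministic and nondeterministic time $2^{\mathrm{poly}}$.

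**Observation 1.** *A run that ends by time $B$ has fewer than $|V|(B+1)$ edges.*

Indeed, any $|V|$ consecutive edges contain a cycle, so by Assumption 2 they advance the clock.

## 5. Classifying the Problems

**Theorem 1.** *Under Assumptions 1 and 2, for every fixed $K$ and every fixed rational $\rho>1$, the problems have the complexity shown in Table 2. Each entry other than P denotes completeness under polynomial-time many-one reductions. All lower bounds hold with positive travel times. Those for EVAL, PATH and SEQ hold with at most two values in each support.*

| Problem | $K=1$ | $K=2$ | $K=3$ | $K\ge4$ |
|---|---|---|---|---|
| EVAL, exact | P | coNP | coNP | coNP |
| EVAL, approximate | P | P | coNP | coNP |
| PATH, exact | P | $\Sigma_2^p$ | $\Sigma_2^p$ | $\Sigma_2^p$ |
| PATH, approximate | P | NP | $\Sigma_2^p$ | $\Sigma_2^p$ |
| SEQ, exact | P | PSPACE | NEXP | NEXP |
| SEQ, approximate | P | NP | PSPACE | NEXP |
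| CONT, exact or approximate | P | EXP | EXP | EXP |

Table 2: The complexity of worst-case journey planning with $K$ periods.

The first column is the shortest path computation mentioned in the introduction (Botea et al., 2019, Proposition 4). The hardness in the first row corresponds to their Theorem 8.

The lower bounds are proved in Theorems 4 and 5. They carry over to larger $K$ by adding breakpoints at which nothing changes. The upper bounds are Proposition 1, Corollary 1, and Theorems 7 and 8. The proofs are uniform in the ratio: the reductions take time polynomial in $\log\rho$, and the algorithms for $\rho=1+\varepsilon$ use resources polynomial in $1/\varepsilon$.

**Proposition 1.** *For any number of periods, EVAL is in coNP, PATH is in $\Sigma_2^p$, SEQ is in NEXP, and CONT is in EXP.*

*Proof.* A run that ends after $B$ is a short witness against a path, which gives the first two statements. For SEQ, guess a walk within the length bound of Observation 1. Compute the sets $R_i$, and reject if a value exceeds $B$.

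For CONT, call a pair $(v,\tau)$ *winning* if $\tau\le B$ and either $v=T$, or some edge $e$ from $v$ to a node $v'$ has $(v',\tau+d)$ winning for all $d\in D(e,\tau)$. By Assumption 2 this recursion is well founded. It involves exponentially many pairs, and the answer is yes exactly when $(S,0)$ is winning. □

The same recursion applies if the draws of some outgoing edges are revealed at each arrival at a node. At a losing pair, all outgoing edges can show a losing value at once. Look-ahead of this kind therefore does not change the last row of Table 2.

## 6. Hardness Results

We show that it is hard to find a walk whose clock can never show one forbidden value. We then turn the forbidden value into a long travel time. This costs one additional period for the exact problems and two for the approximate ones.

### 6.1 Testing the Clock

The following variant of the subset sum reduction tests an arbitrary property of a number $z$. It remains sound when items are reused many times, which will happen on long walks.

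**Proposition 2.** *Suppose we are given a Boolean circuit that accepts a set $F\subseteq\{0,\dots,2^\ell-1\}$, and an integer $n\ge1$ in binary. In polynomial time we can compute positive integers $a_1,\dots,a_q$ and $\sigma\ge2^\ell$ such that, for $0\le z<2^\ell$:*

1. *if $z\in F$, then $z+\sum_h x_ha_h=\sigma$ for some $x\in\{0,1\}^q$;*
2. *if $z+\sum_h x_ha_h=\sigma$ for some $x\in\{0,\dots,n\}^q$, then $z\in F$.*

*Proof.* Assume that the circuit consists of NAND gates. Introduce an unknown for each input and each gate, and a slack unknown for each gate. Give each such unknown $u$ a partner $\bar u$, with the equation $u+\bar u=1$. In a nonnegative integer solution, all unknowns are then Boolean.

For a gate $w=\mathrm{NAND}(u,v)$ with slack $s$, add the equation $u+v+2w+s=3$. A suitable $s$ exists exactly when $w$ has the right value. Require the output to equal 1. Finally, for the inputs $u_0,\dots,u_{\ell-1}$, add
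$$z+\sum_i2^i\bar u_i=2^\ell-1,$$
which forces them to be the bits of $z$. The system has a nonnegative integer solution if and only if $z\in F$.

Number the equations from 0, starting with the one that contains $z$. Let $q$ be the number of unknowns and let $Q=2^{\ell+2}(qn+1)$. Multiply equation $r$ by $Q^r$ and add up all the equations. The result has the form $z+\sum_hx_ha_h=\sigma$, with $a_h>0$ and $\sigma\ge Q$. This proves part 1.

If $0\le x_h\le n$ for all $h$, then both sides of every original equation lie in $[0,Q)$. Expansions in base $Q$ are unique, so the combined equation implies the original ones. This proves part 2. □

### 6.2 Constraining the Prefixes of a Word

A word over $\{1,\dots,m\}$ is *complete* if the *stop letter* $m$ occurs at its end and nowhere else. Let $p_j$ be the vector that counts the occurrences of each letter among the first $j$ letters.

**Definition 3.** For $k\in\{1,2\}$, an instance of PREFIX$_k$ consists of $m$, an integer $n$ in binary, and a circuit $C$ that takes $k$ vectors from $\{0,\dots,n\}^m$. A complete word is *valid* if it has fewer than $n$ letters and

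- for $k=1$, $C$ accepts $p_j$ for every position $j$;
- for $k=2$, $C$ accepts $(p_i,p_j)$ for all positions $i\le j$.

The question is whether a valid word exists.

**Proposition 3.** *PREFIX$_1$ is PSPACE-hard, and PREFIX$_2$ is NEXP-hard.*

*Proof.* Consider a 3-CNF formula $\varphi$ on $r$ variables, with two satisfying assignments $\alpha$ and $\beta$. It is PSPACE-complete to decide whether single bit flips lead from $\alpha$ to $\beta$ through satisfying assignments (Gopalan, Kolaitis, Maneva, & Papadimitriou, 2009).

Set $m=r+1$ and $n=2^r+1$. Given $p$, obtain $\alpha_p$ from $\alpha$ by flipping every bit $c\le r$ for which $p(c)$ is odd. Let $C$ accept $p$ if $\alpha_p$ satisfies $\varphi$, and either $p(m)=0$ or $\alpha_p=\beta$. A valid word is a suitable sequence of flips followed by the stop letter. A shortest such sequence has fewer than $2^r$ flips, so the length bound is no restriction.

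For $k=2$, consider a simple graph on $\{0,\dots,2^r-1\}$ whose adjacency relation is given by a circuit. Deciding whether it is 3-colorable is NEXP-complete (Papadimitriou & Yannakakis, 1986).

Use two letters $c$ and $c'$ for each of the three colors, and a stop letter. Set $n=2^{r+1}+2$. Call a vector $p$ *balanced* if $p(c)=p(c')$ for all colors. Call it *open at $(v,c)$* if $p(c)=p(c')+1$, equality holds for the other two colors, and $p$ counts $v$ primed letters in total. Let $C$ accept $(p,p')$ when all of the following hold:

1. $p'$ is balanced or open;
2. if $p'$ counts a stop letter, then it is balanced and counts $2^r$ primed letters;
3. if $p$ is open at $(u,c)$ and $p'$ is open at $(v,c)$, with the same $c$, then $u$ and $v$ are not adjacent vertices.

By conditions 1 and 2, a balanced prefix can be followed only by an unprimed color or the stop letter. A prefix that is open at $(v,c)$ can be followed only by $c'$. The complete words that satisfy these two conditions are therefore exactly the words
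$$c_0\,c_0'\,c_1\,c_1'\cdots c_{2^r-1}\,c_{2^r-1}'\ \mathrm{stop}.$$
For such a word, condition 3 says that $v\mapsto c_v$ is a proper coloring. □

### 6.3 Avoiding an Instant

**Definition 4.** An *avoidance instance* consists of a $k$-period network, an integer $\theta>t_{k-1}$, and a positive integer $N$. A run *hits* if its clock equals $\theta$ at the end of some edge. The instance is *positive* if some sequential plan with at most $N$ edges has no run that hits. It is *negative* if every sequential plan has a run that hits within its first $N$ edges.

**Theorem 2.** *With at most two values in each support, distinguishing positive from negative avoidance instances is*

1. *coNP-hard for $k=1$ when $G$ is a path;*
2. *$\Sigma_2^p$-hard for $k=1$ when $G$ is acyclic;*
3. *PSPACE-hard for $k=1$;*
4. *NEXP-hard for $k=2$.*

*Proof.* In parts 1 and 2 we set $N=|E|$.

*Part 1.* We use the path of Botea et al. (2019). Given a subset sum instance with positive items $a_1,\dots,a_q$ and target $\theta>0$, give edge $h$ the support $\{0,a_h\}$. Some run hits exactly when some subset sums to $\theta$.

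*Part 2.* Deciding $\exists x\,\forall y\ \psi(x,y)$ for a Boolean formula $\psi$ is $\Sigma_2^p$-complete (Stockmeyer, 1976). Read $x$ and $y$ as $r$-bit numbers. Apply Proposition 2 to $F=\{x+2^ry:\psi(x,y)\text{ is false}\}$, with $\ell=2r$ and $n=1$. Set $\theta=\sigma$, and connect the following in series:

- for each $0\le i<r$, two parallel edges with supports $\{0\}$ and $\{2^i\}$;
- for each $0\le i<r$, an edge with support $\{0,2^{r+i}\}$;
- for each $h$, a *test edge* with support $\{0,a_h\}$.

A plan selects $x$, and a run selects $y$. Before the test edges the clock is below $2^\ell\le\theta$. By Proposition 2, the plan has a run that hits exactly when $\psi(x,y)$ is false for some $y$.

For parts 3 and 4, take an instance of PREFIX$_k$. Modify $C$ to reject whenever the entries of its last argument sum to $n$. The valid words do not change, and every invalid complete word now has a rejected prefix, or pair of prefixes, within its first $n$ letters. Let
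$$M=n+1,\qquad J=M^m,\qquad\langle p\rangle=\sum_{c=1}^m p(c)M^{c-1}.$$
The map $p\mapsto\langle p\rangle$ is a bijection from $\{0,\dots,n\}^m$ to $\{0,\dots,J-1\}$.

The network has one chain of edges for each letter. The chain of the stop letter leads from $S$ to $T$, and every other chain leads from $S$ back to $S$. Sequential plans thus correspond to complete words. Each chain will have at most $q+2$ edges, and we set $N=n(q+2)$.

*Part 3.* Apply Proposition 2 to $F=\{\langle p\rangle:C\text{ rejects }p\}$, with $2^\ell\ge J$ and the bound $n$. Set $\theta=\sigma$. The chain of letter $c$ consists of a *count edge* with support $\{M^{c-1}\}$, followed by the $q$ test edges.

At the end of any edge of the $j$-th chain of a plan, where $j\le n$, the clock equals $\langle p_j\rangle+\sum_hx_ha_h$ with $0\le x_h\le n$. If the word is valid, then $\langle p_j\rangle\notin F$ for every $j$, so no run hits. If it is invalid, then $\langle p_j\rangle\in F$ for some $j\le n$. Consider the run that draws 0 on all test edges before chain $j$, and in chain $j$ draws the subset given by Proposition 2. This run hits within its first $N$ edges.

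*Part 4.* Apply Proposition 2 to
$$F=\{\langle p\rangle+J\langle p'-p\rangle:\ p\le p',\ C\text{ rejects }(p,p')\},$$
with $2^\ell\ge J^2$ and the bound $n$. Both $p$ and $p'$ can be recovered from the digits in base $M$, so $F$ has a circuit of polynomial size. Set $t_1=J$ and $\theta=J+\sigma$. The chain of letter $c$ has the following edges, in this order.

| Edge | Support in period 1 | Support in period 2 |
|---|---|---|
| count edge | $\{M^{c-1}\}$ | $\{JM^{c-1}\}$ |
| jump edge | $\{0,J\}$ | $\{0\}$ |
| test edge $h$, for $h=1,\dots,q$ | $\{0\}$ | $\{0,a_h\}$ |

Consider the first $n$ chains of a plan. As long as all jump edges draw 0, the clock in chain $j$ is $\langle p_j\rangle<J$, so the run is in period 1 and does not hit. Suppose that the jump edge of chain $i$ draws $J$. From then on the run is in period 2. At the end of that edge, and of any later edge in a chain $j\ge i$, the clock equals
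$$J+\langle p_i\rangle+J\langle p_j-p_i\rangle+\sum_hx_ha_h,\qquad0\le x_h\le n.$$
By Proposition 2, this can equal $\theta$ only if $C$ rejects $(p_i,p_j)$. Hence the plan of a valid word has no run that hits.

An invalid word has a rejected pair $(p_i,p_j)$ with $i\le j\le n$. Consider the run that jumps in chain $i$, draws 0 on all test edges before chain $j$, and in chain $j$ draws the subset given by Proposition 2. This run hits within its first $N$ edges. □

### 6.4 Turning a Hit into a Delay

**Theorem 3.** *Given a $k$-period avoidance instance and an integer $\rho\ge1$, we can construct in polynomial time:*

1. *a $(k+1)$-period network and a bound $B$, such that some sequential plan has $W\le B$ if the instance is positive, and all have $W>B$ if it is negative;*
2. *a $(k+2)$-period network and a bound $B$, such that some sequential plan has $W\le B$ if the instance is positive, and all have $W>\rho B$ if it is negative.*

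*The new graph is a subdivision of $G$, and all travel times are positive. If the old supports have at most two values, so do the new ones.*

*Proof.* Let $d$ be the largest travel time in the instance, and set
$$\Lambda=2N+1,\qquad L=\Lambda(\theta+d+2).$$
Replace each edge $e$ by $e$ followed by a new *guard edge*. Multiply the breakpoints by $\Lambda$. In period $j\le k$, give $e$ the support $\{\Lambda x+1:x\in D_j(e)\}$, and give each guard the support $\{1\}$. Add a last period, starting at $\Lambda(\theta+1)$, in which every edge takes time 1. Call $[\Lambda\theta,\Lambda(\theta+1))$ the *window*.

For part 1, change the support of the guards in period $k$ to $\{1,L\}$, and set $B=\Lambda\theta+L-1$. For part 2, instead make the window a period of its own, in which every edge takes time $H=\rho L+1$, and set $B=L$.

Call an initial part of a run *ordinary* if all its edges are entered in periods $1,\dots,k$ and all its guards take time 1. After an ordinary part with $r\le2N$ edges, the clock is $\Lambda\tau+r$, where $\tau$ is the clock of a corresponding partial run in the old network. This follows by induction: since $r<\Lambda$, the time $\Lambda\tau+r$ is at least $\Lambda t_j$ exactly when $\tau\ge t_j$. In the same way, an old run that hits within $N$ edges gives, up to its first hit, an ordinary part in the new network.

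Suppose that the instance is negative. Then every plan has a run that enters a guard during the window. In part 1 this guard can take time $L$, so $W\ge\Lambda\theta+L>B$. In part 2 it takes time $H$, so $W>\rho B$.

Suppose that the instance is positive, and take the plan that witnesses this. It now has at most $2N$ edges, and no ordinary part of a run ends in the window. A run in which no guard takes $L$ and no edge takes $H$ ends by time
$$\Lambda(\theta+1)+\Lambda d+2N<L\le B.$$
In part 2 this covers all runs. Indeed, a run is ordinary until its clock first reaches $\Lambda\theta$, so at that moment it has already passed the window.

In part 1 it remains to consider a run in which a guard takes $L$. The run is ordinary up to that guard, which it enters in period $k$ and outside the window. The entry time is therefore $\Lambda\tau+r$ with $\tau\le\theta-1$. After the guard, the run is in the last period. It ends by time $\Lambda(\theta-1)+L+2N=B$. □

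In an acyclic graph every walk is a simple path. Combining Theorems 2 and 3 therefore gives the following.

**Theorem 4.** *With two periods, exact EVAL is coNP-hard, exact PATH is $\Sigma_2^p$-hard, and exact SEQ is PSPACE-hard. With three periods, the same bounds hold for the approximate versions. Exact SEQ with three periods and approximate SEQ with four periods are NEXP-hard. All of this holds with positive travel times and at most two values in each support.*

### 6.5 Forcing a Punctual Arrival

So far the traveler had to avoid an instant. With two periods we can also force the traveler to meet one.

**Theorem 5.** *With two periods, approximate PATH and approximate SEQ are NP-hard, and approximate CONT is EXP-hard. This holds with positive travel times, and with only two edges whose supports change. For PATH and SEQ the network can be deterministic.*

*Proof.* We may take $\rho$ to be an integer. Given a static network, a node $u$ and a time $\theta$, set $t_1=\theta+1$, $B=\theta+2$ and $H=\rho B+1$. Attach a *gate* $u\to u'\to T$ as the only way to reach $T$. Its first edge takes 1 in period 1 and $H$ in period 2. Its second edge takes $H$ in period 1 and 1 in period 2. Entering the gate at time $\theta$ gives the arrival time $B$. Entering at any other time costs at least $H$.

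For PATH and SEQ, take a subset sum instance with positive items $a_1,\dots,a_q$ and target $\sigma$. Join $S$ to $u$ by $q$ pairs of parallel edges in series, where pair $h$ has travel times 1 and $1+a_h$. Set $\theta=\sigma+q$. A path reaches $u$ at time $\theta$ exactly when it selects a subset with sum $\sigma$.

For CONT we use *countdown games*. Such a game has states $1,\dots,m$, transitions $(s,d,s')$ with $d$ a positive integer, and an initial configuration $(s_0,c)$. Player 1 wins in any configuration $(s,0)$. In a configuration $(s,x)$ with $x>0$, Player 1 picks a value $d\le x$ that labels a transition from $s$, and loses if there is none. Player 2 then picks a transition $(s,d,s')$, and play continues from $(s',x-d)$. With numbers in binary, deciding the winner is EXP-complete (Jurdziński et al., 2008). We may assume that $d\le c$ in all transitions.

Let $Q=m+1$, $J=Q(c+2)$ and $\theta=J+Qc$. The static network has nodes $S,v,w,u$ and the following edges:

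- an edge $S\to v$ with time $s_0$;
- for each pair $(s,d)$ that occurs in a transition, a loop at $v$ with support
$$\{Qd+s'-s:(s,d,s')\text{ is a transition}\}\cup\{J-s\},$$
whose last value we call a *challenge*;
- for each state $s$, an edge $v\to u$ with time $J-s$;
- an edge $v\to w$ with time 1, a loop at $w$ with time $Q$, and an edge $w\to u$ with time $Q-1$.

All times are positive. A traveler who is at $v$ at time $\tau$, and takes no more loops there, can reach $u$ at time $\theta$ exactly in two cases:

(A) $\tau=Qc+s$ for some state $s$;

(B) $\tau<\theta$ and $Q$ divides $\tau$.

We let the clock value $Qy+s$ at $v$ represent the configuration $(s,c-y)$.

Suppose that Player 1 wins. At time $Qy+s$ with $y<c$, the traveler takes the loop $(s,d)$ given by a winning strategy. A challenge sets the clock to $Qy+J$, and case (B) applies. Any other draw sets it to $Q(y+d)+s'$, which represents another winning configuration. Without a challenge, $y$ eventually equals $c$, and case (A) applies. Hence $W=B$.

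Suppose that Player 2 wins, and fix any contingent plan. We select draws so that the clock at $v$ is $Qy+s$, where either $y>c$ or Player 2 wins from $(s,c-y)$. At such a time neither (A) nor (B) holds. If the plan takes a loop $(s,d)$ of the current state $s$, a suitable transition maintains this property.

If the plan takes a loop $(s'',d)$ with $s''\ne s$, we select the challenge. The clock becomes $Qy+J+s-s''$. This exceeds $Qc+m$ and is not divisible by $Q$, so again neither case holds. If the plan takes one more loop, a second challenge raises the clock to at least $2(J-m)>\theta$. The selected run therefore never enters the gate at time $\theta$, and $W\ge H$. □

## 7. Pruning the Set of Arrival Times

We turn to the upper bounds. The sets $R_i$ can be exponentially large. We show that, at the price of a small error, few elements are needed from the last two periods. The error does not grow with the length of the plan, which matters because plans can be exponentially long.

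Let $K\ge2$, $t=t_{K-1}$ and $I=[t_{K-2},t)$. Fix an integer $\Delta\ge0$, and divide the nonnegative integers into *blocks* of $\Delta+1$ consecutive values. *Pruning* a finite set $X$ keeps only:

- the elements that lie before $I$;
- the least and the greatest element of $X\cap I$ in each block;
- the greatest element of $X$.

For a plan $e_1\dots e_n$, let $A_0=\{0\}$, and obtain $A_i$ by pruning $A_{i-1}\oplus e_i$. By induction, $A_i\subseteq R_i$, and the two sets agree before $I$.

**Theorem 6.** *For every $i$:*

1. *each $x\in R_i\cap I$ has a pair $y\in A_i\cap I$ and $y'\in(A_i\cap I)\cup\{t\}$ with $y\le x\le y'\le y+\Delta$;*
2. *$\max A_i\ge\max R_i-\Delta$, and either $\max A_i=\max R_i$ or $\max A_i\ge t$.*

*Proof.* Both parts hold for $i=0$. Let $i\ge1$ and $X=A_{i-1}\oplus e_i$.

*Part 1.* Write $x=x_0+d$ with $x_0\in R_{i-1}$ and $d\in D(e_i,x_0)$. We first find a pair with $X$ in place of $A_i$. If $x_0$ lies before $I$, then $x\in X$, and we use $x$ twice. Otherwise $x_0\in I$ has a pair $y_0,y_0'$, and we use $y_0+d$ and $\min\{y_0'+d,t\}$. This works because the draw $d$ is available throughout $I$.

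Next we account for the pruning. If the block of $x$ contains an element of $X\cap I$ that is at most $x$ and one that is at least $x$, then the least and the greatest elements kept from that block form a pair.

Otherwise, let $y$ be the greatest element of $X\cap I$ below $x$, and let $y'$ be the least element of $(X\cap I)\cup\{t\}$ above $x$. By the first step, $y'-y\le\Delta$. The value $y$ is the greatest element of $X\cap I$ in its block, since a greater one would place $x$ in that block with elements on both sides. Likewise, $y'$ is $t$ or the least element of $X\cap I$ in its block. Hence $y$ and $y'$ still form a pair after pruning.

*Part 2.* Suppose that $\max R_{i-1}<t$. By induction, $\max A_{i-1}=\max R_{i-1}$. Thus $A_{i-1}$ contains the greatest element of $R_{i-1}$ in every period that $R_{i-1}$ meets. It follows that $\max A_i=\max X=\max R_i$.

Suppose that $\max R_{i-1}\ge t$. By induction, $\max A_{i-1}\ge t$, so $\max A_i\ge t$. Every $x\in R_{i-1}$ has some $y\in A_{i-1}$ in the same period with $y\ge x-\Delta$. Before $I$ we take $y=x$, in $I$ we use part 1, and in the last period we take $y=\max A_{i-1}$. Adding the same draw to $x$ and $y$ shows that $\max A_i\ge\max R_i-\Delta$. □

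**Corollary 1.** *Consider a two-period network and a path $\pi$ whose supports have $s$ elements in total. For $0<\varepsilon<1$, a value between $(1-\varepsilon)W(\pi)$ and $W(\pi)$ can be computed with $O(s/\varepsilon)$ arithmetic operations. Hence, with two periods, approximate EVAL is in P and approximate PATH is in NP.*

*Proof.* Here $I=[0,t)$. With $\Delta=\lfloor\varepsilon t\rfloor$, each $A_i$ has $O(1/\varepsilon)$ elements. Return $\max A_n$. By Theorem 6, either this value is exact, or $W(\pi)\ge t$ and the error is at most $\varepsilon t$. For a ratio $\rho$, take $\varepsilon=1-1/\rho$ and accept if the returned value is at most $B$. For PATH, guess the path first. □

The first period has a short exact description. The *count vector* $p$ of a walk gives the number $p(e)$ of uses of each edge $e$. Let $U(p)$ be the set of all sums that have, for each $e$, exactly $p(e)$ summands from $D_1(e)$.

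**Observation 2.** *If $p_i$ is the count vector of $e_1\dots e_i$, then $R_i\cap[0,t_1)=U(p_i)\cap[0,t_1)$.*

Indeed, if a sum is below $t_1$, then so are all its partial sums, in any order.

**Theorem 7.** *Approximate SEQ with three periods and exact SEQ with two periods are in PSPACE.*

*Proof.* Let $K=3$, $\rho=1+\varepsilon$ and $\Delta=\lfloor\varepsilon B\rfloor$. Guess a plan edge by edge, within the length bound of Observation 1. Store the current node, the vector $p_i$ in binary, and the elements of $A_i$ outside period 1. Reject as soon as a clock value above $B$ is generated, and otherwise accept on reaching $T$. At most $1/\varepsilon+1$ blocks meet $[0,B]$, so the stored data have polynomial size.

By Observation 2, the elements of $A_i$ in period 1 are those of $U(p_i)$. Membership in $U(p_i)$ is in NP, as one can guess the multiplicity of each summand. All of $A_i$ can therefore be enumerated in polynomial space. So can $A_i\oplus e_{i+1}$, and we prune it during the enumeration.

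A plan with $W\le B$ is accepted. By Theorem 6, an accepted plan has $W\le B+\Delta\le\rho B$. Nondeterministic polynomial space equals PSPACE (Savitch, 1970).

For $K=2$, use the same procedure, storing only the node, $p_i$ and $\max R_i$. All times in period 2 have the same supports, so only the latest of them affects $\max R_{i+1}$. The times in period 1 are again given by Observation 2. The procedure is therefore exact. □

## 8. Certifying Near-Optimal Plans

With two periods, exact SEQ is PSPACE-complete. In this section we show that near-optimal plans nevertheless have short certificates. The idea is to cut a plan into polynomially many pieces, such that the order of the edges within a piece has little effect on $W$.

**Theorem 8.** *Approximate SEQ with two periods is in NP.*

*Proof.* Let $\rho=1+\varepsilon$ and $t=t_1$. Define
$$\mathrm{lo}(e)=\min D_1(e),\qquad\mathrm{hi}(e)=\max D_1(e),\qquad b(e)=\max D_2(e).$$
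We extend functions on edges linearly to count vectors. If $t>B$, then a plan with count vector $p$ has $W\le B$ exactly when $\mathrm{hi}(p)\le B$, and a shortest path computation decides the instance. We therefore assume $t\le B$. Set
$$\kappa=\lceil5/\varepsilon\rceil,\qquad\Delta=\lfloor B/\kappa\rfloor,$$
so that $\kappa(\Delta+1)>B$ and $5\Delta\le\varepsilon B$. Let $\mu(p)$ be the greatest element of $U(p)$ below $t$, or $-\infty$ if $\mathrm{lo}(p)\ge t$.

Consider a plan $e_1\dots e_n$ whose prefixes have count vectors $p_0,\dots,p_n$. Call an index $i$ *late* if $\mathrm{hi}(p_i)\ge t$. If no index is late, then $W<t\le B$.

**Claim 1.** *If some index is late, then*
$$W=\max_{i\text{ late}}\ \{\mu(p_{i-1})+\mathrm{hi}(e_i)+b(p_n-p_i)\},\tag{1}$$
*and $b(p_n-p_i)\le W$ for every late $i$.*

*Proof.* The clock can reach $t$ only at a late index. If $\mu(p_{i-1})+\mathrm{hi}(e_i)\ge t$, then by Observation 2 term $i$ is the latest arrival among the runs whose clock first reaches $t$ on $e_i$. Otherwise there is no such run.

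The first late index $i_0$ is of the first kind, because $\mu(p_{i_0-1})=\mathrm{hi}(p_{i_0-1})$. Its term is at least $t+b(p_n-p_{i_0})$. This exceeds every term of the second kind, every arrival time below $t$, and $b(p_n-p_i)$ for every late $i$. □

Next we estimate $\mu$. Call $d-\mathrm{lo}(e)$, for $d\in D_1(e)$, an *excess* of $e$. An excess is *small* if it is at most $\Delta$, and *large* otherwise. Let $s(e)$ be the greatest small excess of $e$. It exists because 0 is an excess. The sums of excesses form the set $X(p)=\{u-\mathrm{lo}(p):u\in U(p)\}$.

Let $\hat p(e)=\min\{p(e),\kappa\}$. Form a path that has, in a fixed order, $\hat p(e)$ edges for each $e$. Give each of them the excesses of $e$ as its support before time $t$, and the support $\{0\}$ afterwards. Apply the pruning of Section 7 to this path, and let $A(\hat p)$ consist of the final values below $t$.

The set $A(\hat p)\subseteq X(\hat p)$ is computable in polynomial time and has at most $2\kappa$ elements. By Theorem 6, it meets $[x-\Delta,x]$ for each $x\in X(\hat p)$ below $t$. In particular, it contains 0. Define
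$$y(p)=\max\{y\in A(\hat p):\mathrm{lo}(p)+y<t\},$$
$$z(p)=\min\{t,\ \mathrm{lo}(p)+s(p-\hat p)\},$$
$$\tilde\mu(p)=\min\{t,\ y(p)+z(p)\},$$
where $\max\emptyset=-\infty$.

**Claim 2.** *For every count vector $p$, $\ \mu(p)-\Delta\le\tilde\mu(p)\le\mu(p)+\Delta$.*

*Proof.* If $\mathrm{lo}(p)\ge t$, both values are $-\infty$. Otherwise $y(p)\ge0$, and
$$\tilde\mu(p)=\min\{t,\ \mathrm{lo}(p)+y(p)+s(p-\hat p)\}.$$

Write $\mu(p)=\mathrm{lo}(p)+x$, where $x$ is a sum of excesses. Since $x<\kappa(\Delta+1)$, fewer than $\kappa$ of them are large. We can therefore delete $p(e)-\hat p(e)$ small excesses of each edge $e$. This leaves some $x'\in X(\hat p)$ with $x-s(p-\hat p)\le x'\le x$. As $\mathrm{lo}(p)+x'<t$, we have $y(p)\ge x'-\Delta$. The first inequality follows.

For the second, note that $\mathrm{lo}(p)+y(p)$ is an element of $U(p)$ below $t$, in which $p(e)-\hat p(e)$ additional copies of each $e$ have excess 0. Raise these excesses to $s(e)$, one at a time. If the sum stays below $t$, then $\mu(p)\ge\tilde\mu(p)$. Otherwise the last sum below $t$ is at least $t-\Delta$, so $\mu(p)\ge t-\Delta\ge\tilde\mu(p)-\Delta$. □

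Fix the count vector $P$ of the whole plan. For $p\le P$, let $w(p)=\lfloor b(P-p)/(\Delta+1)\rfloor$ if $\mathrm{hi}(p)\ge t$, and $w(p)=\infty$ otherwise. The *signature* of $p$ is
$$\mathrm{sig}(p)=\big(\hat p,\ y(p),\ \lfloor z(p)/(\Delta+1)\rfloor,\ w(p)\big).$$
As $p$ grows componentwise, $\hat p$ and $z(p)$ do not decrease, and $w(p)$ does not increase. The value $y(p)$ does not increase while $\hat p$ stays fixed. Hence, if $p\le p'\le p''$ and $\mathrm{sig}(p)=\mathrm{sig}(p'')$, then $p'$ has the same signature.

A *certificate* consists of nodes $S=v_0,\dots,v_g=T$ and vectors $0=P_0\le\dots\le P_g=P$. For each *piece* $h=1,\dots,g$, it must satisfy three conditions:

1. $P_h-P_{h-1}$ is the count vector of a nonempty walk from $v_{h-1}$ to $v_h$;
2. this walk has one edge, or $\mathrm{sig}(P_{h-1})=\mathrm{sig}(P_h)$;
3. if $\mathrm{hi}(P_h)\ge t$, then every edge $e$ used in the piece satisfies
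$$\tilde\mu(P_{h-1})+\mathrm{hi}(e)+b(P-P_h)\le B+2\Delta.$$

All three can be checked in polynomial time, the first by Euler's conditions on degrees and connectivity.

Suppose that conditions 1 and 2 hold, and concatenate any walks that realize the pieces. If $e_i$ lies in piece $h$, then $\mathrm{sig}(p_{i-1})=\mathrm{sig}(P_{h-1})$ and $\mathrm{sig}(p_i)=\mathrm{sig}(P_h)$. In particular, $i$ is late exactly when $\mathrm{hi}(P_h)\ge t$. For two vectors with the same signature, the values of $\tilde\mu$ are both $-\infty$ or differ by at most $\Delta$. With Claim 2 and the definition of $w$, we obtain for late $i$
$$\mu(p_{i-1})-2\Delta\le\tilde\mu(P_{h-1})\le\mu(p_{i-1})+2\Delta,\qquad0\le b(P-p_i)-b(P-P_h)\le\Delta.\tag{2}$$
If condition 3 also holds, then (1) and (2) give $W\le B+5\Delta\le\rho B$.

Conversely, take a plan with $W\le B$, and follow the signatures of its prefixes. The first component changes at most $\kappa|E|$ times. While it is fixed, the second changes at most $2\kappa$ times. The third changes at most $\kappa$ times, and by Claim 1 so does the fourth.

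Cut the plan before and after each edge at which the signature changes. This gives $O(\kappa^2|E|)$ pieces that satisfy conditions 1 and 2. Condition 3 follows from (1) and (2). By Observation 1, the entries of the vectors have polynomially many bits. Thus a certificate of polynomial size exists. □

This completes the proof of Theorem 1.

## 9. Variations of the Problem

The constructions of Section 6 also apply to three related questions.

### 9.1 Checking Optimality

The next result strengthens Corollary 3 of Botea et al. (2019). We use their device of adding a deterministic alternative route.

**Corollary 2.** *With two periods, deciding whether a given one-edge plan minimizes $W$ is $\Pi_2^p$-hard among simple paths, PSPACE-hard among sequential plans, and EXP-hard among contingent plans. With three periods it is coNEXP-hard among sequential plans.*

*Proof.* Add an edge from $S$ to $T$ that always takes time $B+1$. A plan that can use this edge has $W\ge B+1$. All times are integers, so the new edge is an optimal plan exactly when no plan in the old network has $W\le B$. □

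### 9.2 Expected Travel Time

**Corollary 3.** *Suppose that the distributions have rational probabilities, given in binary. With four periods, deciding whether some sequential plan has expected travel time at most $B$ is NEXP-complete. So is the approximate version, for every fixed ratio $\rho$.*

*Proof.* Apply part 2 of Theorem 3 to the instances from part 4 of Theorem 2. In each support with two values, give the larger one probability $1/(2N)$.

In a negative instance, the run that we exhibited for each plan hits after at most $N$ random draws, of which at most $q+1$ take the larger value. The probability of these draws is at least
$$(2N)^{-(q+1)}\Big(1-\frac1{2N}\Big)^N\ge\frac12(2N)^{-(q+1)}=:\gamma.$$
Increase $H$ to an integer above $\rho L/\gamma$, which takes polynomially many bits. Every plan of a negative instance now has expected time above $\rho L$. A positive instance still has a plan whose runs all end by time $L$.

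For membership, a plan with expected time at most $B$ has a run that ends by time $B$, so Observation 1 bounds its length. We guess the plan and compute its arrival time distribution exactly, in exponential time. □

### 9.3 Changing Periods during a Traversal

The proof of Botea et al. (2019) uses the following rule for two periods separated at time $t$. The first draw that would carry the clock beyond $t$ is discarded. That edge and all later ones then use the second distribution.

**Proposition 4.** *Under this rule, with two periods, the exact versions of EVAL, PATH, SEQ and CONT are hard for coNP, $\Sigma_2^p$, PSPACE and EXP respectively. The two-period statements of Corollary 2 also hold.*

*Proof.* For the first three problems, take the network from part 1 of Theorem 3 with $k=1$, but keep the support $\{1\}$ for the guards. Set $t=\Lambda(\theta+1)-1$ and $B=\Lambda\theta-1$.

In a negative instance, every plan has a run that reaches the window without a discarded draw, so $W>B$. In a positive instance, consider a run of the witnessing plan just before its first discarded draw, or at its end if there is none. The clock is $\Lambda\tau+r\le t$ with $\tau\ne\theta$, so $\tau\le\theta-1$. Each remaining edge takes time 1. The run therefore ends by time $\Lambda(\theta-1)+2N=B$.

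For CONT, take the static network of Theorem 5. Let $Y$ exceed both $\theta+1$ and all its travel times. Replace the gate by one edge $u\to T$ that takes $Y$ in period 1 and 1 in period 2. Set $t=\theta+Y-1$ and $B=\theta+1$.

No draw on another edge that is entered by time $\theta$ is discarded. Entering the last edge before $\theta$ thus costs $Y>B$. Entering it at $\theta$ gives the arrival time $B$, and entering it later gives a later arrival. Hence $W\le B$ exactly when the plan always reaches $u$ at time $\theta$, and the argument of Theorem 5 applies.

The proof of Corollary 2 does not depend on the rule. □

## 10. Summary and Future Work

Worst-case journey planning with time-varying distributions was known to be NP-hard. We have determined its exact and approximate complexity for every number of periods, for finite integer supports under Assumptions 1 and 2. Approximate sequential planning passes through P, NP, PSPACE and NEXP as the number of periods grows from one to four. Contingent planning is EXP-complete from two periods on. For a given path, two periods allow a fully polynomial approximation scheme, and three rule out every constant ratio unless P = NP.

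Like the reduction of Botea et al., our lower bounds need large numbers, the absence of waiting, and edges on which a later departure can give an earlier arrival. The PSPACE, EXP and NEXP bounds also use plans with exponentially many legs, so they do not apply under a small quota on the number of legs. It would be useful to know how Table 2 changes when the travel times of consecutive periods differ by a bounded factor, or when an edge keeps one draw for a whole period.
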